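# Infinitely Many Contact Zones for Anisotropic Interface Cracks with Nonpenetration Condition

Claude

*Autonomous unpublished manuscript*

The frictionless nonpenetration problem for a crack between two linearly elastic solids is studied without assumptions on the contact set. For all pairs of anisotropic materials outside a closed null set, called coupled pairs, it is shown that a tip with a square-root singularity never has Comninou's contact zone. For a straight crack between two coupled half-planes, all uniform loads are classified. Unless the linear solution is admissible or the load is a pure normal compression, infinitely many contact intervals accumulate at both tips. The asymptotic laws for their positions, lengths, and forces are determined. For smooth cracks in bounded two- and three-dimensional bodies, a necessary and sufficient criterion for such a cascade is proved. It implies that every small coupled perturbation of an isotropic bimaterial with nonzero Dundurs parameter creates a cascade wherever there was an in-plane square-root singularity. In three dimensions this holds on the normal sections of the crack front, outside a set whose length tends to zero with the perturbation.

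*Keywords: variational inequality; interface cracks; nonpenetration; active sets; Comninou contact zone; anisotropic elasticity*

## 1. INTRODUCTION

This article concerns the set on which the faces of an interface crack touch. The linear model predicts an opening that oscillates near the tip, so that the faces overlap [1, 2]. Comninou [3] removed this inconsistency for isotropic materials by placing one interval of frictionless contact next to the tip; see also [4]. Her ansatz has since been the standard description of an interface crack with contact.

The variational theory [5] imposes nonpenetration as a constraint and leaves the contact set unknown. Hintermüller, Kovtunenko, and Kunisch [6] developed Newton methods that compute it as an active set. They pointed out that the contact force was known only as an element of a dual space, and they proposed their method for anisotropic interface cracks; see also [7]. This raises the question of what the active set of the continuous problem looks like at the tip. Knees and Schröder [8] proved Besov regularity of the displacement at crack fronts. Tip expansions were derived for a scalar model in [9], and for prescribed contact states between isotropic materials in [10].

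For anisotropic materials the linear theory is given in [11]. Models with prescribed contact zones are studied in [12–14]. Lee and Gao [13] observed that a closed frictionless crack can itself oscillate when in-plane and antiplane deformations interact, and they modified the contact conditions. To our knowledge, the contact set of the unmodified problem has not been determined in this situation.

We show that for generic materials the contact zone is replaced by a *cascade* of zones $Z_j$. They lie at distances $(1+o(1))x_j$ from the tip, where $x_j=x_0e^{-2\pi j/\kappa}$, and with the contact force $\lambda$ they satisfy

$$\operatorname{diam}Z_j=x_j\,e^{-(1+o(1))\sqrt{2\theta j}},\qquad \int_{Z_j}\lambda\,dx=\sqrt{x_j}\;e^{-(1+o(1))\sqrt{8\theta j}}. \tag{1}$$

Here $\kappa$ is the oscillation index and $\theta\in(0,1)$ is an explicit material constant. Each zone removes only a small part of the remaining overlap, so another zone is needed one period later. This happens even for constant data, in contrast to Lewy's finiteness theorem for the scalar thin obstacle problem with an analytic obstacle [15]. For common materials $e^{-2\pi/\kappa}$ is extremely small. Thus (1), like the classical oscillation [16], describes the mathematical model rather than an observable pattern.

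That cascades do occur follows from a rigidity estimate. If the contact force dies out quickly at the tip, then the solution is quantitatively close to an admissible linear one. The proof uses a ground state substitution (cf. [17]) with the weight $(x+\delta)^{-2}$, for which the error term is a single square.

In section 2 we formulate the problem and reduce it to a system on a line. Section 3 derives the law (1). In section 4 we prove the rigidity estimate, a criterion for cascades, and the instability of Comninou's zone. Section 5 classifies all uniform loads for a straight crack.

## 2. THE CONSTRAINED PROBLEM FOR INTERFACE CRACKS

### 2.1. Formulation and Coupled Materials

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain. A smooth curve or surface $\Sigma$ divides it into Lipschitz domains $\Omega^\pm$, and the unit normal $\nu$ points into $\Omega^+$. The crack $\Gamma_C$ is a relatively open part of $\Sigma$ with $\bar\Gamma_C\subset\Omega$ and with smooth boundary $\partial\Gamma_C$, the *front*. We set $\Omega_C=\Omega\setminus\bar\Gamma_C$. For $d=2$ the front is a finite set of tips with the counting measure, so that "almost every" means "every".

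Displacements have three components in both dimensions; for $d=2$ this is generalized plane strain. The elasticity tensor $c$ has the usual symmetries, is uniformly positive definite, and is of class $C^1$ on each of $\bar\Omega^\pm$. Let $\partial\Omega$ consist of $\Gamma_D$, of positive measure, and $\Gamma_N$. For $F\in L^4(\Omega)^3$ and $g\in L^2(\Gamma_N)^3$ consider

$$\text{minimize }\ \frac12\int_{\Omega_C}c\,\varepsilon(u):\varepsilon(u)-\int_\Omega F\cdot u-\int_{\Gamma_N}g\cdot u\quad\text{subject to }[\![u]\!]\cdot\nu\ge0\text{ on }\Gamma_C \tag{P}$$

over $u\in H^1(\Omega_C)^3$ with $u=0$ on $\Gamma_D$. Here $\varepsilon(u)$ is the strain and $[\![u]\!]=u^+-u^-$. As in [5, 6], there are a unique solution and a multiplier $0\le\lambda\in H^{1/2}_{00}(\Gamma_C)^*$ such that, for all test fields $\phi$,

$$\int_{\Omega_C}c\,\varepsilon(u):\varepsilon(\phi)=\int_\Omega F\cdot\phi+\int_{\Gamma_N}g\cdot\phi+\langle\lambda,[\![\phi]\!]\cdot\nu\rangle,\qquad\langle\lambda,[\![u]\!]\cdot\nu\rangle=0. \tag{2}$$

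Near the front we use coordinates $(x,y,s)$. Here $y$ is the signed distance to $\Sigma$, $x$ is the signed distance to the front within $\Sigma$, positive on the crack, and $s$ is the front point. We put $r=(x^2+y^2)^{1/2}$. Vectors are written in a smooth orthonormal frame adapted to these coordinates on the front, with second vector $\nu$. Densities on $\Sigma$ refer to $dx\,ds$.

Fix a front point and fill the half-planes $\pm y>0$ with the two tensors at that point. By the Fourier transform, scaling, and Korn's inequality, the least value of $\int c\,\varepsilon:\varepsilon$ among fields with jump $\varphi\in H^{1/2}(\mathbb R)^3$ is

$$\langle B\mathcal H\varphi'+B_1\varphi',\varphi\rangle,\qquad \mathcal H\varphi(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\varphi(y)}{x-y}\,dy,$$

where $B$, $B_1$ are real and $B+iB_1$ is Hermitian and positive definite; cf. [11]. We define

$$W=B^{-1/2}B_1B^{-1/2},\qquad n=B^{-1/2}\nu,\qquad L\varphi=\mathcal H\varphi'+W\varphi'.$$

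Then $W\xi=w\times\xi$ for a vector $w$ of length $\beta<1$. The operator $L$ is symmetric, and for $\varphi$ supported in $[0,\infty)$,

$$\frac{\langle L\varphi,\varphi\rangle}{1-\beta}\ \ge\ \langle\mathcal H\varphi',\varphi\rangle=\frac1{2\pi}\iint\frac{|\varphi(x)-\varphi(y)|^2}{(x-y)^2}\,dx\,dy\ \ge\ \frac1\pi\int_0^\infty\frac{|\varphi|^2}{x}\,dx. \tag{3}$$

We call the pair of materials, or the front point, *coupled* if $w\cdot n\ne0$ and $w\times n\neq0$. For $w\ne0$ the subscripts $\parallel$ and $\perp$ denote the components along and orthogonal to $w$. The constants in (1) are given by

$$\tanh\pi\kappa=\beta,\qquad p=|n_\parallel|^2,\qquad q=\frac{|n_\perp|^2}{1-\beta^2},\qquad\theta=\frac{p+q/(1+4\kappa^2)}{p+q}.$$

For isotropic materials $B$ is diagonal, $w$ points in the antiplane direction, and $\beta$ is the modulus of Dundurs' second parameter [11, 16]. Such pairs have $w\cdot n=0$ and are not coupled.

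**Proposition 2.1.** *The coupled pairs form an open set of full measure among all pairs of elasticity tensors. For almost every small constant perturbation of $c$ on $\Omega^+$ and $\Omega^-$, almost every front point is coupled.*

**Proof.** The matrices $B$, $B_1$ come from a coercive quadratic minimization problem whose form depends linearly on the tensors. Hence $(w\cdot n)|w\times n|^2$ is real analytic on the convex set of pairs. It suffices to find one coupled pair; the second assertion then follows from Fubini's theorem.

Take an isotropic pair with $\beta\ne0$ and evaluate its energy at $\tilde u=(u_1,u_2+\tau u_3,u_3)$, where $\tau\ne0$. The strains of $\tilde u$ are those of $u$, except that $\tilde\varepsilon_{22}=\varepsilon_{22}+2\tau\varepsilon_{23}$ and $\tilde\varepsilon_{12}=\varepsilon_{12}+\tau\varepsilon_{13}$. This substitution is invertible, so it defines a pair of elasticity tensors. Linear changes of the unknown alter $(W,n)$ only by an orthogonal transformation. In the unknown $\tilde u$ the matrices are the isotropic ones, whereas $\nu$ becomes $(0,1,-\tau)^\top$. This pair is coupled. ∎

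### 2.2. Reduction to the Crack Line

Fix $\eta\in(0,1/4)$. A *reduced solution* consists of $b\in H^{1/2}(\mathbb R)^3\cap H^1_{\rm loc}(0,\infty)^3$ and $\lambda\in L^2_{\rm loc}(0,\infty)$, both supported in $[0,1]$, such that

$$Lb=f+\lambda n,\qquad v:=n\cdot b\ge0,\qquad\lambda\ge0,\qquad\lambda v=0\qquad\text{on }(0,\infty). \tag{4}$$

The load $f$ is required to satisfy, for some $f_0\in\mathbb R^3$,

$$N^2:=\|f\|^2_{H^{1/2}(\mathbb R)}+|f_0|^2+\int_0^1|f-f_0|^2x^{-1-2\eta}\,dx<\infty .$$

By Sobolev's embedding, $\|f\|_{L^m}\le C_mN$ for $2\le m<\infty$. By (4), $\lambda$ acts continuously on the $H^{1/2}$ functions supported in $[0,\infty)$. Cutting off near $0$ and using monotone convergence shows that it acts on nonnegative ones by integration.

**Proposition 2.2.** *There exist $\eta\in(0,1/4)$ and $x_*\in(0,1/2)$ with the following property. For almost every $s\in\partial\Gamma_C$, the pair $(B^{1/2}[\![u]\!](\cdot,s),\lambda(\cdot,s))$ agrees on $(0,x_*)$ with a reduced solution, and*

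$$\|N\|_{L^2(\partial\Gamma_C)}\le C(\|F\|_{L^4}+\|g\|_{L^2}).$$

*The constants $\eta$, $x_*$, $C$ depend only on the geometry and on the ellipticity and $C^1$ bounds of $c$.*

**Proof.** Let $\chi\ge0$ be a smooth cutoff function with small support that equals $1$ near a front point. Finitely many such functions suffice. By (2), $U=\chi u$ satisfies, in the above coordinates,

$$\int A\nabla U\cdot\nabla\phi=\int(F^0\cdot\phi+F^1\cdot\nabla\phi)+\langle\chi\lambda,[\![\phi]\!]\cdot\nu\rangle \tag{5}$$

for all piecewise $H^1_{\rm loc}$ fields $\phi$ without jump for $x<0$. Derivatives are taken separately in $\pm y>0$. The coefficient $A$ is piecewise $C^1$ and close to the frozen tensors. The data are supported in $\operatorname{supp}\chi$, with $|F^1|\le C|u|$ and $|F^0|+|\nabla F^1|\le C(|F|+|u|+|\nabla u|)$.

*Step 1: weighted test fields.* We use the stability of the Hodge decomposition, in the spirit of [18]. Let $\omega=(r+\delta)^{-2\eta}$ with $\delta>0$, and $\|X\|_\omega^2=\int\omega|X|^2$. Let $\mathbb P$ be the orthogonal projection onto gradients in $L^2(\mathbb R^d)$, a matrix of Riesz transforms.

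The weights $(r+\delta)^a$, $|a|\le1$, belong uniformly to the Muckenhoupt class $A_2$. Therefore $\mathbb P_\vartheta=(r+\delta)^\vartheta\,\mathbb P\,(r+\delta)^{-\vartheta}$ is a uniformly bounded holomorphic family on $L^2$ for $|\vartheta|<1/2$. Cauchy's estimate gives $\|\mathbb P_\eta-\mathbb P_{-\eta}\|\le C\eta$.

Let $\psi$ be piecewise $H^1$ without jump for $x<0$, and let $\bar\psi$ be its mean over the circles around the front. Define

$$\phi=\omega(\psi-\bar\psi)+\tilde\psi,\qquad\nabla\tilde\psi=\mathbb P(\omega\nabla\bar\psi).$$

Then $[\![\phi]\!]=\omega[\![\psi]\!]$, and

$$\nabla\phi-\omega\nabla\psi=(\psi-\bar\psi)\otimes\nabla\omega+\omega^{1/2}(\mathbb P_\eta-\mathbb P_{-\eta})(\omega^{1/2}\nabla\bar\psi).$$

Since $|\nabla\omega|\le2\eta\omega/r$, Poincaré's inequality on slit circles yields $\|\nabla\phi-\omega\nabla\psi\|_{1/\omega}\le C\eta\|\nabla\psi\|_\omega$.

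On each half-space the weighted Korn inequality $\|\nabla\psi\|_\omega\le C\|\varepsilon(\psi)\|_\omega$ holds, with $C$ depending only on the $A_2$ constant; apply [19] to half-balls and let the radius tend to infinity. We can therefore fix $\eta$ so small that, uniformly in $\delta$,

$$\|\nabla\phi\|_{1/\omega}\le C\|\nabla\psi\|_\omega,\qquad\|\nabla\psi\|_\omega^2\le C\int A\nabla\psi\cdot\nabla\phi . \tag{6}$$

This holds if $\psi$ has small support, and for arbitrary support if $A$ is frozen.

*Step 2: weighted regularity.* Take $\psi=U$. The multiplier term in (5) vanishes by complementarity. After adding a constant to $\phi$, we have $\|\phi\|_{L^2}\le C\|\nabla\phi\|_{L^{3/2}}\le C\|\nabla\phi\|_{1/\omega}$ on a slit ball containing $\operatorname{supp}\chi$. Also $u$, $F$, and $r^{-\eta}$ belong locally to $L^4$. Letting $\delta\to0$, we obtain $r^{-\eta}\nabla u\in L^2$ near the front. Thus $F^0$, $F^1$, and $\nabla F^1$ belong to the same weighted space.

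Next let $U_h$ be the composition of $U$ with the flow at time $h$ of $x\partial_x$ or, if $d=3$, of $\partial_s$. These flows preserve the constraints and change $\omega$ by bounded factors. Subtract (5) from the transformed equation for $U_h$, and use the test field associated with $\psi=U_h-U$. The multiplier terms have a nonpositive sum, by complementarity. The differences of the coefficients and data contribute at most

$$C|h|\big(\|\nabla U\|_\omega+\|F^0\|_\omega+\|F^1\|_\omega+\|\nabla F^1\|_\omega\big)\|\nabla\phi\|_{1/\omega}.$$

Hence (6) gives weighted bounds for $x\nabla\partial_xU$ and $\nabla\partial_sU$. The differential equation then bounds $x\partial_y^2U$. Interior estimates on balls of radius $|y|/4$ bound $y\nabla^2U$. Altogether,

$$\big\|r^{-\eta}\big(|\nabla U|+|\nabla\partial_sU|+r|\nabla^2U|\big)\big\|_{L^2}\le C(\|F\|_{L^4}+\|g\|_{L^2}). \tag{7}$$

In particular, (5) holds in strong form away from the front, and there $\chi\lambda$ is a locally $H^{1/2}$ function.

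*Step 3: sections.* Fix $s$. Move all terms with an $s$-derivative, as well as $(A-A|_{r=0})\nabla U$, into $F^0$ and $F^1$. For almost every $s$ we obtain (5) in the $(x,y)$-plane, with frozen coefficients. By (7), the planar $L^2$ norm of $r^{-\eta}(|F^0|+|F^1|+|\nabla F^1|)$ is square integrable in $s$. All estimates below are in terms of this norm.

A point has zero $H^1$ capacity, so the planar identity holds whenever $[\![\phi]\!]\in C_c^\infty(0,\infty)^3$. Constant test fields give $\int F^0=0$. Hence there is a field $U^0$ without jump, with $\nabla U^0\in L^2(\mathbb R^2)$, that satisfies the identity for all $\phi$ without jump.

Difference quotients show that $\partial_xU^0\in H^1$. We apply (6) to the differentiated equation with $\psi=\partial_xU^0$, and recover $\partial_y^2U^0$ from the differential equation. It follows that the $y$-column $S$ of $A\nabla U^0-F^1$ satisfies $S\in H^1$ and $r^{-\eta}\nabla S\in L^2$.

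The means of $S$ over consecutive half-annuli $r\sim2^{-j}$ differ by at most $2^{-j\eta}a_j$, where $(a_j)$ is square summable. They therefore converge to some $S_0$. The scaled trace inequality, summed over $j$, then bounds $\int_0^1|S(x,0)-S_0|^2x^{-1-2\eta}dx$.

Finally, $U-U^0$ is orthogonal in energy to all fields without jump. It is thus the least energy field with jump $[\![U]\!]$, and Green's formula gives

$$B\mathcal H[\![U]\!]'+B_1[\![U]\!]'=S(\cdot,0)+\chi\lambda\nu\qquad\text{on }(0,\infty).$$

This is (4) with $b=B^{1/2}[\![U]\!]$ and $f=B^{-1/2}S(\cdot,0)$. ∎

## 3. THE CONTACT SET NEAR THE TIP

In this section $(b,\lambda)$ is a reduced solution. Unless stated otherwise, constants $C$ depend only on $\eta$, on an upper bound for $\beta$ that is less than $1$, and on two-sided bounds for $|n|$. They do not depend on the angle between $w$ and $n$.

### 3.1. A Priori Estimates

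We introduce the commuting matrices

$$E=\pi^{-1}\arctan W,\qquad D=(I+W^2)^{-1}=\cos^2\pi E.$$

The matrix $E$ is real and antisymmetric, with eigenvalues $0$ and $\pm i\kappa$. We further set $\sigma=Lb$ on $\mathbb R$, and

$$\Phi(z)=-\frac1\pi\int_0^1\frac{b(y)}{(z-y)^2}\,dy,\qquad z\in\mathbb C\setminus[0,1].$$

The proof of (a) below uses one-sided translations, as in [8]. Part (c) uses Lewy's device of squaring an analytic function [15].

**Lemma 3.1.**

(a) $|b(x)-b(y)|\le CN|x-y|^{1/2}$ *for all* $x,y\in\mathbb R$.

(b) $\lambda\le CNx^{-1/2}+\lambda_0$ *with* $\|\lambda_0\|_{L^2}\le CN$. *Moreover,* $\|\sigma\|_{L^m}+\|b'\|_{L^m}\le C_mN$ *for* $1<m<2$.

(c) *There is a constant $J\ge0$ such that, with the bilinear scalar product,*

$$\Phi(z)\cdot\Phi(z)=-\frac Jz+\frac2\pi\int_0^1\frac{f\cdot b'}{z-y}\,dy. \tag{8}$$

*If $b(x)=o(\sqrt x)$, then $J=0$.*

**Proof.** (a) Testing (4) with $b$ and using (3) gives $\|b\|_{H^{1/2}}\le CN$. For $h>0$ the translate $b_h=b(\cdot-h)$ is supported in $[0,\infty)$, and $n\cdot b_h\ge0$. Since $L$ is symmetric and translation invariant,

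$$\langle L(b-b_h),b-b_h\rangle=2\langle Lb,b-b_h\rangle\le2\int f\cdot(b-b_h)\le CN^2h .$$

Consequently the Fourier transform satisfies $\int_{1/h\le|\xi|\le2/h}|\hat b|\,d\xi\le CN\sqrt h$. Summing over dyadic ranges proves (a).

(b) For $x<0$ we have $\sigma=\Phi$, so $|\sigma|\le CN|x|^{-1/2}$ by (a). Also $|\sigma|\le CNx^{-2}$ for $|x|>2$. Again by (a), $\langle\sigma,\varphi(\cdot/\delta)\rangle=O(\sqrt\delta)$ for every $\varphi\in C_c^\infty(\mathbb R)$. Hence $\lambda$ is integrable and $\sigma$ has no part concentrated at $0$.

Write $\sigma=\sigma_0+\lambda n$. From $\mathcal H^2=-I$ we get $b'=D(W-\mathcal H)\sigma$. Since $n\cdot DWn=0$, it follows that

$$\mathcal Hv'=(n\cdot Dn)\lambda+n\cdot D(\sigma_0+W\mathcal H\sigma_0).$$

The Poisson extension of $v$ is nonnegative, and its vertical derivative tends to $-\mathcal Hv'$ almost everywhere. Thus $\mathcal Hv'\le0$ at almost every zero of $v$. Elsewhere $\lambda=0$. The part of $\sigma_0$ on $x<0$ has a Hilbert transform bounded by $CNx^{-1/2}$ for $x>0$. This proves the bound for $\lambda$, with $\lambda_0=C(|f|+|\mathcal H(f1_{x>0})|)$. The $L^m$ bounds follow, first for $\sigma$ and then for $b'$.

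(c) The boundary values of $\Phi$ from above and below are $\mathcal Hb'\mp ib'$, attained in $L^2_{\rm loc}(0,\infty)$. Since $\lambda v'=0$ almost everywhere and $b'\cdot Wb'=0$, equation (4) gives $b'\cdot\mathcal Hb'=f\cdot b'$. By (b),

$$\|f\cdot b'\|_{L^{3/2}}\le\|f\|_{L^{12}}\|b'\|_{L^{12/7}}\le CN^2. \tag{9}$$

Therefore the difference between $\Phi\cdot\Phi$ and the integral term in (8) is holomorphic in $\mathbb C\setminus\{0\}$. It vanishes at infinity. By (a),

$$|\Phi(z)|\le CN\operatorname{dist}(z,[0,\infty))^{-1/2}, \tag{10}$$

so the difference is $O(1/|\operatorname{Im}z|)$. Multiplying its Laurent series by $z-\rho^2/z$ on the circle $|z|=\rho$ and letting $\rho\to0$ shows that the singularity is at most a simple pole. This proves (8), and $J=\lim_{\delta\downarrow0}\delta|\Phi(-\delta)|^2$. The last assertion follows from the definition of $\Phi$. ∎

**Remark 3.1.** By Proposition 2.2 and Lemma 3.1(b), the multiplier of (P) belongs to $L^m$ near the front for every $m<2$. Hence the relation $\lambda=\max(0,\lambda-\alpha[\![u]\!]\cdot\nu)$, $\alpha>0$, whose discrete form underlies the active set method of [6], holds there pointwise almost everywhere.

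### 3.2. The Tip Field

Define the matrix kernels

$$G(\rho)=\frac D\pi\int_0^\rho\frac{\xi^{E-1/2}}{1-\xi}\,d\xi\quad(\rho<1),\qquad G(\rho)=G(1/\rho)^\top\quad(\rho>1),$$

$$G_1(\rho)=G(\rho)-T\rho^{1/2+E},\qquad T=\pi^{-1}D\,(\tfrac12+E)^{-1}.$$

Both have a logarithmic singularity at $\rho=1$. Further, $G_1=O(\rho^{3/2})$ as $\rho\to0$, and $G=O(\rho^{-1/2})$ as $\rho\to\infty$.

The linear tip fields $x^{1/2+E}k$ that do not overlap are those with $k$ in the cone

$$\mathcal C=\{k\in\mathbb R^3:\ n\cdot e^{tE}k\ge0\text{ for all }t\in\mathbb R\}.$$

For $w\ne0$ this condition reads $n_\parallel\cdot k\ge|n_\perp||k_\perp|$.

**Lemma 3.2.** *If $w\cdot n\ne0$, then $\int_0^1\lambda x^{-1/2}dx<\infty$. Whenever this integral is finite, there is $k\in\mathcal C$ with $|k|\le CN$ such that, as $x\downarrow0$,*

$$b(x)=x^{1/2+E}k+\int_0^1G_1(x/y)\,n\,\lambda(y)\,dy+O(x^{1+\eta})=x^{1/2+E}k+o(\sqrt x). \tag{11}$$

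**Proof.** Let $0<\operatorname{Re}\mu<1/2$. From $\mathrm{p.v.}\int_0^\infty x^{-\mu}(x-y)^{-1}dx=\pi y^{-\mu}\cot\pi\mu$ and Lemma 3.1(b) we get

$$\int_0^\infty\sigma\,x^{-\mu}dx=\mu(\cot\pi\mu+W)\int_0^\infty b\,x^{-\mu-1}dx.$$

On the other hand, expanding $(1-\xi)^{-1}$ in the definition of $G$ yields

$$\begin{aligned}\int_0^\infty G(\rho)\rho^{-\mu-1}d\rho&=\frac D{\pi\mu}\sum_{l\in\mathbb Z}\Big[(l+\tfrac12+E-\mu)^{-1}-(l+\tfrac12+E)^{-1}\Big]\\&=\frac D\mu\big(\tan\pi(\mu-E)+\tan\pi E\big)=\frac1\mu(\cot\pi\mu+W)^{-1}.\end{aligned}$$

By uniqueness of the Mellin transform,

$$b(x)=\int_0^\infty G(x/y)\,\big(f(y)+\lambda(y)n\big)\,dy,\qquad x>0. \tag{12}$$

The analytic continuation of the above expression to $1/2<\operatorname{Re}\mu<3/2$ is the Mellin transform of $G_1$. It vanishes at $\mu=1$, which means that $\int_0^\infty G_1(x/y)\,dy=0$. Thus the contribution of $f$ to (12) is

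$$x^{1/2+E}\,T\int_0^\infty y^{-1/2-E}f\,dy+\int_0^\infty G_1(x/y)(f-f_0)\,dy.$$

The last term is $O(x^{1+\eta})$, by the Cauchy–Schwarz inequality with the weight $y^{1+2\eta}$. In particular, the contribution of $f$ is $O(\sqrt x)$, and by Lemma 3.1(a) so is that of $\lambda$.

Since $Ew=0$,

$$w\cdot G(\rho)n=\frac{w\cdot n}\pi\,\log\frac{1+\sqrt\rho}{|1-\sqrt\rho|}.$$

The logarithm is positive, and it is at least $2\sqrt\rho$ for $\rho<1$. If $w\cdot n\neq0$, then $\int_x^1\lambda y^{-1/2}dy$ is therefore bounded as $x\downarrow0$.

Now suppose that $\int\lambda y^{-1/2}dy<\infty$. The first equality in (11) holds with $k=T\int_0^\infty y^{-1/2-E}\sigma\,dy$. Lemma 3.1(b) gives $\lambda^2\le CN\lambda x^{-1/2}+\lambda_0^2$, so $\lambda\in L^2$. The part of the integral in (11) over $(x/2,2x)$ is at most $C\sqrt x\,\|\lambda\|_{L^2(x/2,2x)}=o(\sqrt x)$. The rest is $o(\sqrt x)$ by dominated convergence. Finally, $x^E$ is orthogonal and periodic in $\log x$. Hence $|k|\le CN$, and $v\ge0$ implies $k\in\mathcal C$. ∎

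### 3.3. Cascades of Contact Zones

We say that a coupled tip carries a *cascade* if the following holds for some $x_0>0$ and $x_j=x_0e^{-2\pi j/\kappa}$. Near the tip, the contact set $\{x>0:v(x)=0\}$ is the union of nonempty compact sets $Z_j$, $j\ge j_0$, such that $\max_{x\in Z_j}|x/x_j-1|\to0$ and (1) holds.

**Theorem 3.1.** *Let the materials be coupled, and let $k\ne0$ in* (11). *Then the crack is not closed on any interval $(0,\delta)$, and exactly one of the following holds:*

(i) $\int_0^1\lambda\,x^{-1}dx<\infty$.

(ii) *The tip carries a cascade, and $k\in\partial\mathcal C$.*

*If $f$ is smooth near $0$, then in case* (ii) *the sets $Z_j$ are intervals for all large $j$.*

**Proof.** In this proof constants may depend on the solution. The cases exclude each other by (1).

*Step 1: logarithmic variables.* Put $t=\log(1/x)$, $V=v/\sqrt x$, and $\ell=\sqrt x\,\lambda$. By Lemma 3.2, $\ell$ is integrable in $t$, and

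$$V(t)=P(t)+\int K(t-t')\,\ell(t')\,dt'+O(e^{-\gamma t})=P(t)+o(1), \tag{13}$$

where $\gamma=\frac12+\eta$, $P(t)=n\cdot e^{-tE}k$, and $K(\tau)=e^{\tau/2}\,n\cdot G_1(e^{-\tau})n$. With $a=(p+q)/\pi$ and $\Pi(\tau)=n\cdot Te^{-\tau E}n$, we have

$$K(\tau)=\begin{cases}O(e^{-\tau}),&\tau\to+\infty,\\ a\log(1/|\tau|)+O(1),&\tau\to0,\\-\Pi(\tau)+O(e^{\tau}),&\tau\to-\infty.\end{cases}$$

The function $\Pi$ has period $2\pi/\kappa$, and

$$\Pi(0)=\frac2\pi\Big(p+\frac q{1+4\kappa^2}\Big)=2a\theta .$$

The function $P\ge0$ is the constant $n_\parallel\cdot k$ plus a sinusoid of amplitude $|n_\perp||k_\perp|$. Since the materials are coupled and $k\ne0$, it does not vanish identically. This proves the first assertion.

If $\min P>0$, then $\lambda=0$ near the tip and (i) holds. Otherwise $k\in\partial\mathcal C$, and $P$ is a positive multiple of $1-\cos\kappa(t-t_0)$. Let $t_j=t_0+2\pi j/\kappa$, and let $Z_j$ be the set of zeros of $V$ within half a period of $t_j$, regarded for now as a set of values of $t$. For $j\ge j_0$, with $j_0$ large, define

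$$m_j=\int_{Z_j}\ell\,dt,\qquad M_j=\sum_{i\ge j}m_i,\qquad R_j=e^{-\gamma t_j}+\sum_{j_0\le i<j}\rho^{\,j-i}m_i,\qquad\rho=e^{-2\pi/\kappa}.$$

By (13) there are numbers $\delta_j\to0$, with $\delta_j\ge\sqrt{M_j}$, such that $|t-t_j|\le\delta_j$ on $Z_j$. We split the integral in (13) according to the zones $i<j$, $i=j$, and $i>j$. Uniformly for $|t-t_j|\le\delta_j$, this gives

$$V(t)=P(t)+a\int_{Z_j}\log\frac1{|t-t'|}\,\ell(t')\,dt'-(2a\theta+o(1))M_j+O\Big(R_j+\sup_{i\ge j}m_i\Big). \tag{14}$$

*Step 2: the alternative.* If $Z_j\ne\emptyset$, we evaluate (14) at one of its points and find $m_j\log(1/(2\delta_j))\le C(M_j+R_j)$. Therefore

$$m_j=o(M_j+R_j),\qquad M_{j+1}=M_j-m_j,\qquad R_{j+1}\le\rho^\gamma R_j+m_j. \tag{15}$$

Suppose that $M_j<R_j$ for all large $j$. Then $R_{j+1}\le(\rho^\gamma+o(1))R_j$. Since $\gamma>1/2$, the series $\sum m_je^{t_j/2}$ converges, and this is (i).

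Otherwise $M_j\ge R_j>0$ for arbitrarily large $j$. For such $j$, (15) yields

$$R_{j+1}/M_{j+1}\le\rho^\gamma R_j/M_j+o(1).$$

Hence the inequality $M_j\ge R_j$ persists from some index on, $R_j/M_j\to0$, and $m_j=o(M_j)$. As $M_j$ is nonincreasing, the last term in (14) is $o(M_j)$.

*Step 3: the law* (1). Let $Y_j=\log(1/M_j)$. Average (14) over the interval of length $l=\sqrt{M_j}/Y_j$ centered at $t_j$. On this interval $V\ge0$ and $P=o(M_j)$. The average of $\log(1/|t-t'|)$ is at most $\log(1/l)+C$ for every $t'$. Thus

$$(\tfrac12+o(1))\,Y_j\,m_j\ge(2\theta+o(1))M_j. \tag{16}$$

In particular, $m_j>0$ for all large $j$.

Let $d_j$ be the diameter of $Z_j$ in the variable $t$. On $Z_j$ the logarithm in (14) is positive, so $P\le CM_j$ there. Since $P$ vanishes exactly quadratically at $t_j$, we get $d_j\le C\sqrt{M_j}$. Evaluating (14) on $Z_j$ once more gives

$$(\tfrac12Y_j-C)\,m_j\le m_j\log(1/d_j)\le(2\theta+o(1))M_j. \tag{17}$$

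From (16) and (17),

$$m_j=(4\theta+o(1))M_j/Y_j,\qquad\log(1/d_j)=(\tfrac12+o(1))Y_j .$$

It follows that $Y_{j+1}-Y_j=(4\theta+o(1))/Y_j$. Hence $Y_{j+1}^2-Y_j^2\to8\theta$ and $Y_j=(1+o(1))\sqrt{8\theta j}$. Returning to the variable $x$, we obtain (1).

*Step 4: smooth loads.* Split $f$ into a function in $C_c^\infty(\mathbb R)^3$ and a function vanishing near $0$. For the first part, applying $x\partial_x$ to $\int G_1(x/y)f\,dy$ replaces $f$ by $(yf)'$. For the second part we differentiate the kernel. In both cases the remainder $O(e^{-\gamma t})$ in (13) keeps its bound after two differentiations.

Further, $K''(\tau)=a\tau^{-2}+O(1/|\tau|)>0$ for small $\tau\ne0$. Outside a neighborhood of $0$, $K''$ is bounded, and it tends to zero as $\tau\to+\infty$. Thus $V''\ge P''(t_j)-o(1)>0$ in every gap of $Z_j$. A convex function cannot be positive between two zeros, so $Z_j$ has no gaps. ∎

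## 4. THE OCCURRENCE OF CASCADES

### 4.1. A Rigidity Estimate

For $k\in\mathbb R^3$ we recall the linear solution for a uniform load (cf. [2, 11]):

$$b_k(x)=\sqrt{x(1-x)}\,\Big(\frac x{1-x}\Big)^{E}k,\qquad Lb_k=f_k:=(\cos\pi E)^{-1}k\qquad\text{on }(0,1), \tag{18}$$

with $b_k=0$ elsewhere. To check (18), note that $(z-1)(z/(z-1))^{1/2+E}k$ equals $zk+\text{const}+O(1/z)$ at infinity. Its boundary value from above on $(0,1)$ is $(\sin\pi E+i\cos\pi E)b_k$. Plemelj's formula gives $\cos(\pi E)(\mathcal H+W)b_k=xk+\text{const}$ there. Observe that $n\cdot b_k\ge0$ if and only if $k\in\mathcal C$.

The next result shows that case (i) of Theorem 3.1 restricts the solution at all scales.

**Theorem 4.1.** *Let $b\in H^{1/2}(\mathbb R)^3$ be supported in $[0,1]$, let $0\le\lambda\in H^{1/2}_{00}(0,1)^*$ and $f\in L^2(0,1)^3$, and suppose that*

$$Lb=f+\lambda n\ \text{ on }(0,1),\qquad n\cdot b\ge0,\qquad\langle\lambda,n\cdot b\rangle=0.$$

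*Assume that near $0$ the pair $(b,\lambda)$ agrees with a reduced solution for which $\int\lambda x^{-1}dx<\infty$, and let $k$ be its vector in* (11). *Then for every $f_0\in\mathbb R^3$,*

$$\int_0^1\frac{|b-b_k|^2}{x^3}\,dx\le\frac{\pi^2}{(1-\beta)^2}\int_0^1\frac{|f-f_0|^2}{x}\,dx. \tag{19}$$

**Proof.** We may assume that the right-hand side is finite. Set $\psi=b-b_k$ and $f_*=f_0-f_k$, so that

$$L\psi=f_*+(f-f_0)+\lambda n\qquad\text{on }(0,1). \tag{20}$$

Since $\int_0^\infty|G_1(x/y)|x^{-2}dx\le C/y$, formula (11) shows that $\int_0^1|\psi|x^{-2}dx<\infty$.

Fix $0\le\varphi\in C_c^\infty(0,1)$ with $\int\varphi=1$ and $\varphi>0$ on $[1/4,1/2]$. Let $\varphi_\delta=\delta^{-1}\varphi(\cdot/\delta)$ for $0<\delta\le1$. For $x>0$ the matrix $\mathcal H\varphi_\delta'\,I+\varphi_\delta'W$ is bounded by $C(x+\delta)^{-2}$, and it tends to $-(\pi x^2)^{-1}I$ as $\delta\to0$. Hence

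$$|\langle L\psi,\varphi_\delta\rangle|\le C\int_0^1\frac{|\psi|}{(x+\delta)^2}\,dx,\qquad\langle L\psi,\varphi_\delta\rangle\to-\frac1\pi\int_0^1\frac{\psi}{x^2}\,dx. \tag{21}$$

The averages of $f-f_0$ and of $\lambda$ against $\varphi_\delta$ tend to zero. From (20) and (21) we infer

$$Q_\delta:=\int_0^1\frac{\psi}{(x+\delta)^2}\,dx\ \longrightarrow\ -\pi f_* .$$

Now let $\chi=1/(x+\delta)$ on $[0,1]$, extended smoothly, and let $\zeta=\chi\psi$. Then

$$\big(\psi(x)-\psi(y)\big)\cdot\big((\chi^2\psi)(x)-(\chi^2\psi)(y)\big)=|\zeta(x)-\zeta(y)|^2-\big(\chi(x)-\chi(y)\big)^2\psi(x)\cdot\psi(y).$$

On $[0,1]^2$ we have $(\chi(x)-\chi(y))^2=(x-y)^2\chi(x)^2\chi(y)^2$. Moreover $\langle W\psi',\chi^2\psi\rangle=\langle W\zeta',\zeta\rangle$, since $W$ is antisymmetric. The double integral in (3) therefore gives

$$\langle L\psi,\chi^2\psi\rangle=\langle L\zeta,\zeta\rangle-\frac1{2\pi}|Q_\delta|^2 .$$

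We test (20) with $\chi^2\psi$. Because $k\in\mathcal C$,

$$\langle\lambda,\chi^2\,n\cdot\psi\rangle=-\langle\lambda,\chi^2\,n\cdot b_k\rangle\le0.$$

Together with (3), this yields

$$\frac{1-\beta}\pi\int_0^1\frac{|\zeta|^2}x\,dx\le\frac1{2\pi}|Q_\delta|^2+f_*\cdot Q_\delta+\int_0^1\frac{|f-f_0|\,|\zeta|}{x}\,dx .$$

The sum of the first two terms on the right tends to $-\frac\pi2|f_*|^2\le0$. The Cauchy–Schwarz inequality and monotone convergence prove (19). ∎

### 4.2. A Criterion and the Instability of Comninou's Zone

We measure the concentration of the contact force at the tip by

$$\Theta=\sup_{0<\delta\le x_*}\ \delta^{-5/9}\int_0^\delta\lambda\,dx .$$

Only the fact that the exponent exceeds $1/2$ will matter. Comninou's pressure, a positive multiple of $x^{-1/2}$ to leading order, has $\Theta=\infty$.

**Theorem 4.2.** *There is a constant $C_0$, independent of the angle between $w$ and $n$, such that for every reduced solution with coupled materials the following are equivalent:*

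(a) *The tip carries a cascade.*

(b) $\Theta=\infty$.

(c) $\Theta>C_0N$.

Thus a sufficiently large contact force at a single scale forces infinitely many contact zones.

**Proof.** By (1), (a) implies (b), and (b) implies (c). It remains to prove that $\Theta\le CN$ when there is no cascade. By Theorem 3.1 there are two cases.

Suppose first that $\int\lambda x^{-1}dx<\infty$. By (19), (21), and the Cauchy–Schwarz inequality,

$$|\langle L\psi,\varphi_\delta\rangle|\le CN\sqrt{\log(2/\delta)}.$$

Since $|f_k|+|\int f\varphi_\delta|\le CN$, equation (20) gives $\int_{\delta/4}^{\delta/2}\lambda\le CN\delta\sqrt{\log(2/\delta)}$. Summation over dyadic intervals yields $\Theta\le CN$.

Suppose next that $k=0$. Then $J=0$, and (8) and (9) give $|\Phi(-\delta)|\le CN\delta^{-1/3}$ for all $\delta>0$. In the sector $\pi/4\le\arg z\le\pi$ we have $|\Phi|\le CN|z|^{-1/2}$ by (10). Let $\alpha$ be the affine function with $\alpha(\pi/4)=-1/2$ and $\alpha(\pi)=-1/3$. Then $\log|\Phi(z)|-\alpha(\arg z)\log|z|$ is subharmonic in the sector. It is at most $\log(CN)$ on both rays, and it grows at most like $|\log|z||$. The Phragmén–Lindelöf principle gives

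$$|\Phi(i\delta)|\le CN\delta^{\alpha(\pi/2)}=CN\delta^{-4/9}.$$

The Poisson integral of $\sigma$ at $i\delta$ equals $\operatorname{Re}\Phi(i\delta)-W\operatorname{Im}\Phi(i\delta)$. The contributions to it from $x<0$ and from $f\in L^3$ are at most $CN\delta^{-1/3}$. Since $\lambda\ge0$, we conclude that $\delta^{-1}\int_0^\delta\lambda\le CN\delta^{-4/9}$ for $\delta\le x_*$. ∎

We return to problem (P). By Proposition 2.2, Theorems 3.1 and 4.2 apply at almost every coupled front point. In the following theorem the limit materials need not be coupled.

**Theorem 4.3.** *Let $c^{(i)}\to c$ in $C^1(\bar\Omega^\pm)$, $F^{(i)}\to F$ in $L^4$, and $g^{(i)}\to g$ in $L^2$. Let $\mathcal S$ be the set of front points at which the limit problem has $\Theta=\infty$.*

(a) *Let $\mathcal S_i$ consist of the points of $\mathcal S$ that are coupled for the $i$th problem but carry no cascade for it. Then the measure of $\mathcal S_i$ tends to zero. For $d=2$ the set $\mathcal S_i$ is empty for all large $i$.*

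(b) *Up to a null set, $\mathcal S$ contains every cascade point of the limit problem, and every point at which $w\ne0$, $w\cdot n=0$, and $b_\perp$ is not $o(\sqrt x)$.*

For isotropic materials the last condition means that $\beta\ne0$ and that the in-plane jump has a square-root singularity. By Proposition 2.1, almost every small constant perturbation of such materials is coupled at almost every front point.

**Proof.** (a) By coercivity the solutions converge in $H^1(\Omega_C)^3$, so the multipliers converge as distributions. By (7) they are locally bounded in $H^{1/2}$ on $\{0<x<x_*\}$. Hence every subsequence has a further subsequence along which they converge almost everywhere. By Fatou's lemma, $\Theta^{(i)}\to\infty$ almost everywhere on $\mathcal S$ along it.

Theorem 4.2 and Proposition 2.2 give $\int_{\mathcal S_i}(\Theta^{(i)})^2\,ds\le C$, with $C$ independent of $i$. For every $R>0$ we thus have

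$$|\mathcal S_i|\le CR^{-2}+|\{s\in\mathcal S:\Theta^{(i)}(s)\le R\}| .$$

Letting $i\to\infty$ and then $R\to\infty$ proves (a).

(b) Cascade points belong to $\mathcal S$ by (1). If $\Theta<\infty$, then $\int\lambda x^{-1/2}dx<\infty$, so (11) holds with $k\in\mathcal C$. For $w\ne0$ and $w\cdot n=0$, the condition $k\in\mathcal C$ forces $k_\perp=0$. Hence $b_\perp=o(\sqrt x)$. ∎

## 5. THE STRAIGHT CRACK UNDER A UNIFORM LOAD

We end with the classical configuration of [2–4, 12]. Two homogeneous half-planes are bonded along $y=0$ except on the crack $(0,1)$. A remote load produces the constant traction $\sigma^\infty\in\mathbb R^3$ on the uncracked interface. With $f=B^{-1/2}\sigma^\infty$, the normalized jump $b$ solves

$$\text{minimize }\ \tfrac12\langle Lb,b\rangle-\int_0^1f\cdot b\,dx\quad\text{over }b\in H^{1/2}_{00}(0,1)^3\quad\text{subject to }n\cdot b\ge0 .$$

**Theorem 5.1.** *Let the two materials be coupled.*

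(a) *If $\sqrt{1-\beta^2}\;n_\parallel\cdot f\ge|n_\perp||f_\perp|$, then the linear solution is admissible and $\lambda=0$.*

(b) *If $\sigma^\infty$ is a negative multiple of $\nu$, then $b=0$.*

(c) *For every other load, both tips carry a cascade. Near each tip the contact set consists of infinitely many disjoint intervals that obey* (1).

**Proof.** The inequality in (a) says that $\cos(\pi E)f\in\mathcal C$, so (a) follows from (18). In case (b) the optimality conditions hold with $b=0$ and a constant $\lambda>0$.

Consider any other load. Then $b\ne0$, since $b=0$ would imply $f=-\lambda n$. The displacement satisfies (2) locally with $F=0$, and the proof of Proposition 2.2 is local. Near each tip, $(b,\lambda)$ therefore agrees with a reduced solution. Its load is smooth near $0$, because the data in (5) vanish near the tip. Difference quotients in $x$ give $b\in H^{3/2}_{\rm loc}(0,1)^3$ as well.

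We first show that $k\ne0$. As in Lemma 3.1(c), the function $\Phi\cdot\Phi-2f\cdot\Phi$ is holomorphic except for at most simple poles at $0$ and $1$. At infinity it equals $\frac2{\pi z^2}\int f\cdot b+O(z^{-3})$. Hence

$$\Phi\cdot\Phi-2f\cdot\Phi=\frac{J}{z(z-1)},\qquad J=\frac2\pi\int_0^1f\cdot b\,dx=\frac2\pi\langle Lb,b\rangle>0 .$$

Thus $\delta|\Phi(-\delta)|^2\to J>0$, which excludes $b=o(\sqrt x)$.

Suppose that case (i) of Theorem 3.1 holds at $x=0$. We apply Theorem 4.1 on the whole crack with $f_0=f$. The right-hand side of (19) vanishes, so $b=b_k$ with $k\in\mathcal C\setminus\{0\}$. Then $v>0$ almost everywhere, whence $\lambda=0$ and $f=f_k$. This is case (a), a contradiction.

Therefore the tip $x=0$ carries a cascade of intervals. The reflection $x\mapsto1-x$ replaces $W$ by $-W$ and leaves the three cases unchanged, so the same holds at $x=1$. ∎

**Remark 5.1.** Under pure tension, $f$ is a positive multiple of $n$. For coupled materials a cascade then occurs exactly when $p<q\sqrt{1-\beta^2}$. This includes all coupled pairs sufficiently close to an isotropic pair with $\beta\ne0$.

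**Remark 5.2.** Restrict a solution from case (c) to a disk containing the crack, and cut it off near an arc $\Gamma_D$ away from the interface. This gives a problem (P) with bounded loads and a cascade at both tips. By Theorem 4.3 the cascades persist for all nearby materials and loads. Hence, for a nonempty open set of data, the active set of the continuous problem has infinitely many components.
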